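# On the Margin Required by Robust Adversarial Reinforcement Learning: A Sharp Exponent for Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust adversarial reinforcement learning (RARL) trains a controller and an adversary in turns. Zhang, Hu and Başar showed that on linear quadratic (LQ) systems, running each turn to completion can destroy stability, even from a robustly stabilizing controller. We ask how much *spare* robustness prevents this. Suppose training starts from an inactive adversary, so that the first controller is the linear quadratic regulator (LQR). Let $\theta$ be its normalized $\mathcal H_\infty$-norm, and let $d$ be the state dimension. We prove that the critical value of $\theta$ has order exactly $d^{-4/11}$: i) below a constant multiple of $d^{-4/11}$, RARL stays robustly stable and converges linearly to the Nash equilibrium on every system; and ii) at a larger multiple, it fails on some system with scalar control and scalar disturbance. The constants are absolute. In terms of the optimal $\mathcal H_\infty$-norm, the threshold has order $1/d$. The proofs rest on an exact frequency-domain recursion for successive best responses.

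## 1 Introduction

RARL [1] seeks a robust policy by alternately training a protagonist against a frozen adversary and an adversary against a frozen protagonist. Zhang, Hu and Başar [2] examined this scheme in the LQ setting and found two ways in which it breaks down. The initial controller may violate the robust stability condition $\|\mathcal T(K)\|_\infty<1$. Or, when the turns are long, the protagonist may exploit the frozen adversary so thoroughly that its own problem has no solution. Their remedy limits the protagonist to one gradient step per turn.

This leaves open when the *unmodified* greedy scheme works. The natural measure of safety is the distance of $\|\mathcal T(K)\|_\infty$ below one. The small-gain theorem suggests that some fixed margin should suffice for all systems. We show that none does, and we determine the margin that is needed. Our contributions are as follows:

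- We construct $d$-state systems whose LQR controller has $\mathcal H_\infty$-norm $O(d^{-4/11})$ and on which greedy RARL fails in its second round.
- We prove a matching global guarantee. It does not depend on the input dimensions, the pole locations, or the conditioning of the cost.
- We reduce best-response play to a recursion on two transfer functions, which explains where the exponent comes from.

**Related work.** Nested policy optimization methods converge globally in zero-sum LQ games [2, 3, 4], but only one of the two players best-responds in them. Lee [5] proves convergence of a single-loop method with a slow critic, and Thömmes et al. [6] study gradient flows in general-sum games. For iterations in which both players respond, local convergence is analyzed in [7, 8], while [9] imposes a global stability condition as an assumption. Guan, Shames and Summers [10] start best-response play from an inactive adversary under partial information, and study its convergence numerically using Hankel singular values. We know of no earlier global guarantee for greedy RARL in terms of an $\mathcal H_\infty$ margin, or of a lower bound on that margin that grows with dimension.

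Our tools are classical. Bounds on gains by sums of Hankel singular values appear in [11, 12]. The dependence of gain-phase relations on the degree is studied in [13], and trace-class Hankel operators are treated in [14]. The $1/d$ lower bound in Proposition 3.3 is essentially a restatement of the tightness of such estimates. The new results are Theorems 3.2 and 4.1.

## 2 Preliminaries

### 2.1 LQ RARL and Robust Stability

We use the model of [2]:
$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad c(x,u,w)=x^\top Qx+u^\top R^uu-w^\top R^ww .$$
Here $x_t\in\mathbb R^d$, $u_t\in\mathbb R^{m_1}$ and $w_t\in\mathbb R^{m_2}$. The pair $(A,B)$ is stabilizable, and $Q,R^u,R^w>0$.

Policies $u=-Kx$ and $w=-Lx$ form a *stabilizing pair* if $\rho(A-BK-CL)<1$. Their total cost from $x_0$ is then $x_0^\top P_{K,L}x_0$, and the objective is $\mathcal C(K,L)=\operatorname{Tr}(P_{K,L}\Sigma_0)$ with $\Sigma_0>0$. The best responses $K(L)$ and $L(K)$ respectively minimize and maximize $\mathcal C$ over the gains that keep the pair stabilizing.

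If $\rho(A-BK)<1$, let $\mathcal T(K)$ be the closed-loop map from $(R^w)^{1/2}w$ to $(Q^{1/2}x,(R^u)^{1/2}u)$. The gain $K$ is *robustly stabilizing* if also $\|\mathcal T(K)\|_\infty<1$. When such a gain exists, the game has a Nash equilibrium (NE) $(K^*,L^*)$ with value matrix $P^*$ [15].

### 2.2 The Greedy Scheme

*Greedy RARL* is the scheme of [1] with every turn solved exactly:
$$L_0=0,\qquad K_j=K(L_j),\qquad L_{j+1}=L(K_j).$$
In particular, $K_0$ is the LQR gain.

**Definition 2.1.** Greedy RARL *succeeds* if all these best responses exist and are unique, every $K_j$ is robustly stabilizing, and $(K_j,L_j)\to(K^*,L^*)$. Otherwise it *fails*.

We measure spare robustness by
$$\theta=\|\mathcal T(K_0)\|_\infty,\qquad \theta_*=\inf_{\rho(A-BK)<1}\|\mathcal T(K)\|_\infty\le\theta .$$

## 3 Stability Issues under Large Margins

### 3.1 Stability Issue due to a Robustified Initialization

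One might replace $K_0$ by any controller with small $\mathcal H_\infty$-norm, obtained for instance by the robustification procedure in [2]. No margin makes this safe, even in a fixed dimension.

**Example 3.1.** Let $d=3$, $m_1=2$, and $x_{t+1}=(w_t,u_t^{(1)},x_t^{(2)})$. Take $Q=I$, $R^u=I$ and $R^w=\gamma^2>4$. The controller
$$u^{(1)}=0,\qquad u^{(2)}=x^{(1)}+(\gamma^2-2)x^{(3)}$$
has $\mathcal H_\infty$-norm $\sqrt2/\gamma$, which can be arbitrarily small. Under this controller, $w_t$ enters the cost only through $(1-\gamma^2)w_t^2+(w_t+(\gamma^2-2)x_t^{(2)})^2$. The best response is therefore $w=x^{(2)}$.

Against this adversary, $u=(\varrho x^{(2)},0)$ is stabilizing for $0<\varrho<1$. Up to a constant, its cost is
$$\frac{3+\varrho^2-\gamma^2}{1-\varrho^2}\,\mathbb E\big[(x_0^{(2)})^2\big],$$
which tends to $-\infty$ as $\varrho\uparrow1$.

### 3.2 Stability Issue due to the State Dimension

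The LQR initialization avoids this example, but it meets an obstruction that grows with $d$.

**Theorem 3.2.** There is an absolute constant $c_1$ such that, for every sufficiently large $d$, some system with $d$ states and $m_1=m_2=1$ has the following properties:

1. $\theta\le c_1d^{-4/11}$.
2. The responses $L_1,K_1,L_2$ exist, and $K_0,K_1$ are robustly stabilizing.
3. $\mathcal C(K,L_2)$ is unbounded below over stabilizing pairs $(K,L_2)$.

The double-loop algorithm of [2] converges on these systems from the same $K_0$, so the failure is due to the greedy update. If the margin is measured by $\theta_*$, even the first controller can be unsafe.

**Proposition 3.3.** For every sufficiently large $d$, some system with $d$ states and $m_1=m_2=1$ has $\theta_*=O(1/d)$ and $\theta>1$.

The proofs are given in §B.4–§B.6.

## 4 Convergence Theory

### 4.1 A Matching Guarantee

Number the successive pairs so that pair $2j$ is $(K_j,L_j)$ and pair $2j+1$ is $(K_j,L_{j+1})$. Let $P_n$ and $A_n$ be the value matrix and the closed-loop matrix of pair $n$.

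**Theorem 4.1.** Let $c_0=2^{-20}$, and suppose that
$$\theta\le c_0,\qquad d\,\theta_*\,\theta^{7/4}\le c_0. \tag{4.1}$$
Then greedy RARL succeeds. Moreover, $P_0\le P_2\le\dots\le P^*\le\dots\le P_3\le P_1$, and
$$0\le(-1)^n(P^*-P_n)\le 2\theta^2\,64^{-n}P_0 .$$
Condition (4.1) holds if $\theta\le c_0d^{-4/11}$. It also holds if $\theta_*\le c_0/(4d)$.

Combining this with §3 gives the sharp orders.

**Corollary 4.2.** Among the $d$-state systems on which greedy RARL fails, the infimum of $\theta$ is $\Theta(d^{-4/11})$ and the infimum of $\theta_*$ is $\Theta(1/d)$.

### 4.2 Best-Response Analysis

We identify a signal $(s_t)$ with the function $\sum_ts_tz^t$ on the unit circle, and let $\Pi$ keep the powers $t\ge0$. A function is *causal* if it is rational and has no pole in $|z|\le1$. The Toeplitz and Hankel operators of $b$ are $\mathsf T(b)=\Pi b\Pi$ and $\mathsf H(b)=\Pi b(I-\Pi)$. They act on future and past signals, respectively.

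Let $r_n$ be the normalized deviation from the policy chosen at move $n$:
$$r_{2j}=D_{2j}^{1/2}(u+K_jx),\qquad r_{2j-1}=D_{2j-1}^{1/2}(w+L_jx).$$
Here $D_{-1}=R^w$. For $n\ge0$, we set $D_n=R^u+B^\top P_nB$ if $n$ is even and $D_n=R^w-C^\top P_nC$ if $n$ is odd. Put $B_n=BD_n^{-1/2}$ for even $n$ and $B_n=CD_n^{-1/2}$ for odd $n$. The next state is then $x_+=A_nx+B_nr_n+B_{n-1}r_{n-1}$.

The Lyapunov equation for $P_n$ and the optimality of move $n$ give matrices $E_n,M_n$ such that
$$(-1)^n\big(c+x_+^\top P_nx_+-x^\top P_nx\big)=|r_n|^2+2r_{n-1}^\top(N_nr_n+E_nx)-r_{n-1}^\top M_nr_{n-1}, \tag{4.2}$$
where $N_n=(-1)^nB_{n-1}^\top P_nB_n$. With $\mathcal R_n=z(I-zA_n)^{-1}$, define
$$f_n=N_n+E_n\mathcal R_nB_n,\qquad p_n=M_n-E_n\mathcal R_nB_{n-1}-(E_n\mathcal R_nB_{n-1})^*,\qquad \mathcal O_nx=(E_nA_n^tx)_{t\ge0}.$$
Summing (4.2), we find that the total cost $\mathcal J$ of any square-summable trajectory from $x$ satisfies
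$$(-1)^n(\mathcal J-x^\top P_nx)=\|r_n\|^2+2\langle r_{n-1},f_nr_n+\mathcal O_nx\rangle-\langle r_{n-1},p_nr_{n-1}\rangle. \tag{4.3}$$
The next player maximizes this expression over $r_{n-1}$, with $r_n=0$. Thus $p_n$ is the curvature of that player's problem, and $f_n$ is the coupling between the players.

**Lemma 4.3 (Best-Response Recursion).** Suppose $p_0,\dots,p_n$ are positive definite on the circle. Then move $n+1$ exists and is unique, and $D_{n+1}>0$. On two-sided square-summable trajectories,
$$r_{n-1}=\psi_n(r_{n+1}+G_nr_n), \tag{4.4}$$
where $\psi_n,\psi_n^{-1},G_n$ are causal with $d$-state realizations, $G_n(0)=0$, and $\psi_n^*p_n\psi_n=I$. Furthermore,
$$f_{n+1}=G_n^*-f_n^*\psi_n=-\Pi(f_n^*\psi_n),\qquad p_{n+1}=I+f_n^*p_n^{-1}f_n-f_{n+1}f_{n+1}^*, \tag{4.5}$$
$$\mathcal O_{n+1}=-\mathsf T(f_n)^*\mathsf T(p_n)^{-1}\mathcal O_n,\qquad (-1)^n(P_{n+1}-P_n)=\mathcal O_n^*\mathsf T(p_n)^{-1}\mathcal O_n. \tag{4.6}$$

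**Remark 4.4 (Origin of the Exponent).** Informally, the scheme contracts as long as $\|f_n\|_\infty$ stays small. However, $\Pi$ can enlarge the sup norm of a degree-$d$ function by a factor of order $d$. The coupling $f_1$ can therefore reach size $d\theta^3$, and the phase of $\psi_1$ can reach $d\theta^2$. Two moves later these combine into a coupling $f_3$ of size $(d\theta^3)^3\cdot d\theta^2=d^4\theta^{11}$. Theorem 3.2 realizes this combination, and Theorem 4.1 shows that no later move does worse.

## 5 Concluding Remarks

We have determined, up to absolute constants, the $\mathcal H_\infty$ margin that greedy RARL needs on LQ systems. The results are worst-case statements about exact best responses. The hard systems have widely separated time scales, and we have not optimized the constants. Whether the same exponent governs all finite update schedules remains open.

# Supplementary Materials

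## A Detailed Background

**Fact A.1** ([16]). Consider a one-player LQ minimization problem with a Schur stable state matrix and an arbitrary quadratic stage cost. Suppose the cost of the input $s$ from the zero state is $\langle s,ps\rangle$, with $p>0$ on the circle. Then the Riccati equation has a stabilizing solution whose input Hessian is positive definite. Its feedback generates the unique optimal square-summable input from every initial state.

Write $\hat b_t$ for the Fourier coefficients of $b$, and $\|\cdot\|_{\rm tr}$ for the trace norm.

**Lemma A.2.** We have $\|\mathsf H(b)\|\le\|b\|_\infty$ and $\sum_{t\ge1}\|\hat b_t\|\le2\|\mathsf H(b)\|_{\rm tr}$. If $b$ is causal with a $d$-state realization, then
$$\|b-b(0)\|_\infty\le2d\|\mathsf H(b)\|. \tag{A.1}$$
If $h$ is causal, then $\mathsf H(h^*b)=\mathsf T(h)^*\mathsf H(b)$ and $\|\mathsf H(bh^*)\|\le\|\mathsf H(b)\|\|h\|_\infty$.

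*Proof.* The operator $\mathsf H(b)$ is a compression of multiplication by $b$. Its diagonal blocks are $\hat b_1,\hat b_3,\dots$, and its superdiagonal blocks are $\hat b_2,\hat b_4,\dots$. Keeping a single block diagonal does not increase the trace norm, which proves the second bound. A $d$-state realization gives $\operatorname{rank}\mathsf H(b)\le d$, and hence (A.1). The last two claims hold because $h^*$ maps past signals to past signals. □

For scalar $b$, define
$$[b]=\|\mathsf H(b)\|_{\rm tr}+\|\mathsf H(\bar b)\|_{\rm tr},\qquad \|b\|_*=\|b\|_\infty+[b].$$
We write $O_*(\epsilon)$ for a function whose $*$-norm is $O(\epsilon)$. For rational $p>0$, let $\psi[p]=\exp(\frac12\widehat{(\log p)}_0-\Pi\log p)$. This is the unique causal function that has a causal inverse and satisfies $|\psi[p]|^2=1/p$ and $\psi[p](0)>0$.

**Lemma A.3.** The following hold for scalar rational functions without poles on the circle.

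(a) $[bb']\le\|b\|_\infty[b']+[b]\|b'\|_\infty$ and $[1/b]\le\|1/b\|_\infty^2[b]$.

(b) If $h$ is causal, then $\|\Pi(\bar hb)\|_*\le3\|h\|_\infty\|b\|_*$.

(c) If $p=1+O_*(\epsilon)$ with $\epsilon$ small, then $\psi[p]=1+O_*(\epsilon)$. If $p^{(s)}\to p$ almost everywhere, with uniform positive upper and lower bounds, then $\psi[p^{(s)}]\to\psi[p]$ in $L^2$.

(d) For causal $h$, the function $\Pi(\bar hb)$ lies in the finite-dimensional space $\mathcal V_b=\operatorname{span}\{\Pi(z^{-j}b):j\ge0\}$. It depends continuously on $h\in L^2$, in any norm on $\mathcal V_b$.

*Proof.* The quantity $[b]$ is the trace norm of the commutator of $\Pi$ with multiplication by $b$. This gives (a), and shows that $\|\cdot\|_*$ is a Banach algebra norm. Lemma A.2 gives (b).

The first claim in (c) follows from the power series of $\log$ and $\exp$, together with (b) for $h=1$. For the second claim, the exponents converge in $L^2$ and have uniformly bounded real parts.

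In (d), the space is finite-dimensional because $b$ is rational. Continuity follows from $\|\Pi(\bar hb)\|_2\le\|b\|_\infty\|h\|_2$. □

## B Proofs

Let $\tau_nx$ be the trajectory of pair $n$ from $x$. Along it, $r_n=r_{n-1}=0$.

### B.1 Proof of Lemma 4.3

Apply Fact A.1 to the negative of (4.3), with $r_n=0$. This gives the best response and $D_{n+1}>0$. The gain is unique because $\Sigma_0>0$. Maximizing (4.3) shows that along $\tau_{n+1}x$,
$$r_n=0,\qquad r_{n-1}=\mathsf T(p_n)^{-1}\mathcal O_nx. \tag{B.1}$$
The maximal value gives the second identity in (4.6).

The residuals $r_{n+1}$ and $r_{n-1}$ belong to the same player, so $r_{n+1}=D_{n+1}^{1/2}D_{n-1}^{-1/2}r_{n-1}+Zx$ for some matrix $Z$. Substituting $x=\mathcal R_n(B_nr_n+B_{n-1}r_{n-1})$ gives $r_{n+1}=\phi_nr_{n-1}-G_nr_n$, with $\phi_n,G_n$ causal and $G_n(0)=0$. The inverse $\psi_n=\phi_n^{-1}$ has state matrix $A_{n+1}$, so it is causal. This proves (4.4).

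Next compare the symbols of (4.3) at $n$ and at $n+1$, with $x=0$. Setting $r_n=0$ gives $\psi_n^*p_n\psi_n=I$. With $y=\psi_n^*f_n$, the form at level $n$ becomes
$$|r_n|^2+|yr_n|^2-|r_{n+1}+(G_n-y)r_n|^2 .$$
It is the negative of the form at level $n+1$. Hence $f_{n+1}=(G_n-y)^*$ and $p_{n+1}=I+y^*y-f_{n+1}f_{n+1}^*$. Since $f_{n+1}$ is causal and $\Pi G_n^*=0$, this proves (4.5).

Finally, perturb $\tau_{n+1}x$ by the trajectory from the zero state with $(r_n,r_{n-1})=(\epsilon\xi,0)$. By (4.3) at $n$ and (B.1), the derivative of $(-1)^n\mathcal J$ at $\epsilon=0$ is $2\langle\mathsf T(p_n)^{-1}\mathcal O_nx,f_n\xi\rangle$. By (4.3) at $n+1$, it is $-2\langle\xi,\mathcal O_{n+1}x\rangle$. This proves the first identity in (4.6). □

When $m_1=m_2=1$, we have $\psi_n(0)>0$, so $\psi_n=\psi[p_n]$. In that case $(f_0,p_0)$ determines all later $(f_n,p_n)$.

### B.2 The Initial Pair

A *history* is a square-summable trajectory on $t<0$. Its residuals $(r_n,r_{n-1})$ can be prescribed freely, and its end state $x$ satisfies
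$$\mathcal O_nx=\mathsf H(f_n)r_n-\mathsf H(p_n)r_{n-1}. \tag{B.2}$$

**Lemma B.1.** We have
$$0\le I-p_0\le\theta^2I,\qquad \|f_0\|_\infty\le\theta,\qquad \mathcal O_0^*\mathcal O_0\le\theta^2P_0,\qquad \theta\le(2d+2)\theta_* .$$
With $\sigma=2\theta_*$, every history satisfies
$$\|\mathcal O_0x\|\le\sigma\big(\|r_0\|+\theta\|r_{-1}\|\big). \tag{B.3}$$

*Proof.* The sum $\mathcal J+\|r_{-1}\|^2=\sum_t(x_t^\top Qx_t+u_t^\top R^uu_t)$ is nonnegative. By (4.3), its symbol from the zero state is
$$|r_0+f_0^*r_{-1}|^2+r_{-1}^*qr_{-1},\qquad q=I-p_0-f_0f_0^*. \tag{B.4}$$
Thus $q\ge0$. Setting $r_0=0$ gives $I-p_0=\mathcal T(K_0)^*\mathcal T(K_0)$, and the first two claims follow. For general $x$ and $r_0=0$, nonnegativity gives
$$x^\top P_0x+2\langle r_{-1},\mathcal O_0x\rangle+\theta^2\|r_{-1}\|^2\ge0$$
for all $r_{-1}$. This proves the third claim.

Under any stabilizing $K$, we have $r_0=Sr_{-1}$ with $S$ causal and $S(0)=0$. By (B.4), both $\|f_0+S^*\|_\infty$ and $\|q\|_\infty^{1/2}$ are at most $\|\mathcal T(K)\|_\infty$. Therefore
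$$\|\mathsf H(f_0)\|\le\theta_*,\qquad \|f_0(0)\|\le\theta_*,\qquad \|q\|_\infty\le\theta_*^2 .$$
Lemma A.2 now gives $\theta\le\|f_0\|_\infty+\theta_*\le(2d+2)\theta_*$. It also gives $\|\mathsf H(p_0)\|\le\theta\theta_*+\theta_*^2\le\sigma\theta$. Substituting into (B.2) proves (B.3). □

### B.3 Proof of Theorem 4.1

Put $a_n=\|f_n\|_\infty$ and $h_n=\|\mathsf H(f_n)\|$. At each frequency, (4.4) makes the pairs $(r_j,r_{j-1})$ into coordinate systems on a single space $\mathbb C^{m_1+m_2}$. Let $|\cdot|_{(j)}$ be the Euclidean norm in the $j$-th system, and let $\|\cdot\|_{(j)}$ be the corresponding $L^2$ norm.

**Lemma B.2.** Suppose $\theta\le1/16$ and $a_0,\dots,a_n\le1/16$. Then:

(i) For $j\le n$, we have $\frac12I\le p_j\le2I$, $\|\psi_j\|_\infty\le2$, and $\|\mathcal O_{j+1}x\|\le2a_j\|\mathcal O_jx\|$.

(ii) For $j<n$, the norms $|\cdot|_{(j)}$ and $|\cdot|_{(j+1)}$ agree within a factor of 2.

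(iii) The matrices $\Delta_j=(-1)^j(P_{j+1}-P_j)$, $j\le n$, decrease and satisfy $0\le\Delta_j\le2\theta^264^{-j}P_0$. Each $K_j$ with $2j\le n$ is robustly stabilizing.

(iv) $a_{n+1}\le3\theta+2dh_{n+1}$ and $a_{n+1}\le2a_n+4dh_n$.

*Proof.* Lemma B.1 and (4.5) give $\|p_j-I\|_\infty\le2^{-7}$ for $j\le n$. Hence $\|\psi_j^{\pm1}\|_\infty\le1.01$. For $j<n$, they also give $\|G_j\|_\infty\le1.01a_j+a_{j+1}\le0.13$. Now (4.6) proves (i), and (4.4) proves (ii).

By (4.6) and (i),
$$\tfrac12\mathcal O_j^*\mathcal O_j\le\Delta_j\le2\mathcal O_j^*\mathcal O_j,\qquad \mathcal O_{j+1}^*\mathcal O_{j+1}\le\tfrac1{64}\mathcal O_j^*\mathcal O_j .$$
This proves the claims about $\Delta_j$. It follows that $P_0\le P_j\le P_1\le2P_0$ for $j\le n+1$.

Taking $u=-K_jx$ and $w=0$ in (4.2) at index $2j+1$ gives
$$(A-BK_j)^\top P_{2j+1}(A-BK_j)-P_{2j+1}\le-Q .$$
Since $P_{2j+1}>0$, the gain $K_j$ is stabilizing. Under $K_j$ from the zero state, $\mathcal J=-\|r_{2j+1}\|^2$, and $\|w\|$ is bounded by a multiple of $\|r_{2j+1}\|$. Hence $\|\mathcal T(K_j)\|_\infty<1$, which completes (iii).

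For (iv), note that $B_0^\top P_0B_0\le I$ and $B_{-1}^\top P_0B_{-1}=I-M_0\le\theta^2I$. The bounds on $P_j$ give $D_j\ge D_0$ for even $j$ and $D_j\ge R^w/2$ for odd $j$. Splitting $P_{n+1}$ into its square roots, we get $\|N_{n+1}\|\le\sqrt2\cdot2\theta\le3\theta$. The first bound now follows from (A.1). For the second, (4.5) gives $\mathsf H(G_n)=\mathsf T(\psi_n)^*\mathsf H(f_n)$. Thus $\|G_n\|_\infty\le4dh_n$, and $a_{n+1}\le2a_n+\|G_n\|_\infty$. □

We now prove by induction that $a_n\le1/16$ for all $n$. Put $\delta=\theta^{1/4}\le1/32$. Condition (4.1) gives
$$d\sigma\theta\delta^3\le2c_0,\qquad d\sigma\theta^2\le2c_0\delta .$$
Suppose the induction hypothesis holds through $n$, and $dh_{n+1}\le2^{-9}$. Two applications of (iv) then give
$$\max(a_{n+1},a_{n+2})\le6\theta+8dh_{n+1}\le1/16. \tag{B.5}$$
It therefore suffices to bound $h_{n+1}$ for even $n$. By (B.2), $h_{n+1}$ is the supremum of $\|\mathcal O_{n+1}x\|$ over histories with $r_n=0$ and $\|r_{n+1}\|\le1$. Continuing such a history by $\tau_{n+1}x$ and using Plancherel's theorem transfers frequency-wise bounds to it.

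**Step 1: The first round.** If $r_0=0$ and $\|r_1\|\le1$, then $\|r_{-1}\|\le2$. By (B.3) and (i), the end state $\xi$ satisfies
$$\|\mathcal O_1\xi\|\le4\sigma\theta^2. \tag{B.6}$$
Thus $dh_1\le8c_0\delta$, and (B.5) gives $a_1,a_2\le\delta$.

**Step 2: Later controllers react to disturbances almost as $K_0$ does.** Let $n\ge2$ be even, and assume the hypothesis through $n$. Let $Y$ be the transfer function from $r_1$ to $r_n$ when $r_0=0$. It has state matrix $A_1$, and $Y(0)=0$. Its Hankel operator sends a history from Step 1 to the signal $r_n$ along $\tau_1\xi$.

The signal $r_n$ vanishes along $\tau_n\xi$, and
$$\tau_1\xi-\tau_n\xi=\sum_{j=1}^{n-1}(\tau_j\xi-\tau_{j+1}\xi).$$
The $j$-th summand starts from the zero state. By (B.1), (i) and (B.6), its $(j)$-norm is at most $8\sigma\theta^2$. Hence (ii) gives $\|\mathsf H(Y)\|\le2^{n+3}\sigma\theta^2$, and (A.1) gives $\|Y\|_\infty\le2^n\delta$.

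Fix a frequency and use the norm $|\cdot|_{(1)}$. A unit vector of $\{r_0=0\}$ has $|r_n|\le2^n\delta$. By (ii), it lies within $4^n\delta$ of $\{r_n=0\}$. Both subspaces have dimension $m_2$, so the same distance bound holds with their roles exchanged. On $\{r_n=0\}$, we also have $|r_{n-1}|\le2|r_{n+1}|$. Using (ii) again, we obtain on this subspace
$$|r_0|\le8^n\delta\,|r_{n+1}|,\qquad |r_{-1}|\le2^{n+1}|r_{n+1}|. \tag{B.7}$$

**Step 3: Closing the induction.** Take a history with $r_n=0$ and $\|r_{n+1}\|\le1$. By (B.3) and (B.7), $\|\mathcal O_0x\|\le2\cdot8^n\sigma\delta$. Apply (i) with $a_0\le\theta$, with $a_1,a_2\le\delta$, and with $a_j\le1/16$ for the remaining indices:
$$h_{n+1}\le(2\theta)(2\delta)^2\,8^{-(n-2)}\cdot2\cdot8^n\sigma\delta=2^{10}\sigma\theta\delta^3 .$$
Thus $dh_{n+1}\le2^{11}c_0=2^{-9}$, and (B.5) completes the induction.

**Step 4: Convergence.** By (B.1) and Lemma B.2,
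$$\|\tau_{n+1}x-\tau_nx\|_{(0)}\le2\cdot4^{-n}\|\mathcal O_0x\| .$$
So the trajectories converge in $\ell_2$. Their first actions converge, and hence so do the gains. The limit pair generates square-summable trajectories and is therefore stabilizing.

Both players' stationarity conditions pass to the limit. The limiting value matrix satisfies $P>0$ and $R^w-C^\top PC\ge R^w/2$. A stabilizing stationary pair with these properties is the NE [2, Lemma A.5]. Part (iii) now gives robust stability, the ordering of the $P_n$, and the rate.

The two sufficient conditions for (4.1) follow from $\theta_*\le\theta\le4d\theta_*$. □

### B.4 Two Supporting Lemmas

**Lemma B.3 (Realization).** Let $f,p$ be scalar rational functions with real coefficients. Suppose $f$ is causal, and $p$ is real and finite on the circle with $1-p>|f|^2$. For each $\varrho\in(0,1)$, some system with $m_1=m_2=1$ and $O(1+\deg f+\deg p)$ states has
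$$f_0(z)=\varrho f(\varrho z),\qquad p_0=\sum_t\varrho^{|t|}\hat p_tz^t .$$

*Proof.* Choose a causal $h$ with real coefficients and $|h|^2=1-p-|f|^2$. Take a minimal realization
$$[\,f\ \ h\,]=C^\top(I-z\tilde A)^{-1}[\,\tilde B\ \ \tilde D\,]$$
whose controllability Gramian is $I$. Then $\tilde A\tilde A^\top+\tilde B\tilde B^\top+\tilde D\tilde D^\top=I$, and the Fourier coefficients of $1-p$ are $C^\top\tilde A^{|t|}C$.

The form $|x|^2+r^2-\varrho^2|\tilde Ax+\tilde Br|^2$ is positive definite. It can therefore be written as $x^\top Qx+R^u(r-K_0x)^2$ with $Q,R^u>0$. Set
$$B=\varrho\tilde B,\qquad A=\varrho\tilde A+BK_0,\qquad R^w=1 .$$
With $r=u+K_0x$, we obtain
$$c+|x_+|^2-|x|^2=r^2+2\varrho wC^\top(\tilde Br+\tilde Ax)-(1-C^\top C)w^2 .$$
Setting $w=0$ shows that $K_0$ is the LQR gain and $P_0=I$. Comparison with (4.2) gives the stated $f_0$ and $p_0$. □

**Lemma B.4.** Suppose $m_1=1$, $n$ is odd, and $p_n$ is negative somewhere on the circle. Then the protagonist's cost against the adversary of pair $n$ is unbounded below.

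*Proof.* By (4.2), the protagonist controls $x_+=A_nx+B_{n-1}s$ with stage cost $M_ns^2-2sE_nx$, up to a constant in the objective. Let $\nu$ be the dimension of the controllable subspace. We have $\nu\ge1$, since $B=0$ would give $p_n=M_n>0$.

Choose $|\lambda|=1$ with $p_n(\bar\lambda)<0$. If $\nu\ge2$, take $\lambda$ nonreal. If $\nu=1$, take $\lambda=\pm1$, which is possible because $p_n(e^{i\omega})$ is then monotone in $\cos\omega$. Place simple controllable poles at the points of $\{\varrho\lambda,\varrho\bar\lambda\}$, and the other controllable poles at zero. The gains can be chosen to converge as $\varrho\uparrow1$.

The mode $\varrho\lambda$ has eigenvector $(\varrho\lambda I-A_n)^{-1}B_{n-1}$ with input $s=1$. Its Hermitian stage cost tends to $p_n(\bar\lambda)$, as does that of its conjugate. All other terms in the modal expansion of the cost have bounded sums. The objective is therefore
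$$\frac{\kappa\,p_n(\bar\lambda)+o(1)}{1-\varrho^2},$$
where $\kappa>0$ because $\Sigma_0>0$. It tends to $-\infty$. □

### B.5 Proof of Theorem 3.2

For integers $k,s\ge1$, define
$$g_s(z)=\frac18\sum_{j=s}^{s+k-1}\frac{2^{-j}z}{1+(1-2^{-j})z^2}.$$
Write $\eta=2^{-j}$ and $\beta=|\cos\omega|$. At $z=e^{i\omega}$, the real part of the $j$-th summand has modulus
$$\frac{\eta(2-\eta)\beta}{\eta^2+4(1-\eta)\beta^2}\le2\min(\eta/\beta,\beta/\eta).$$
These bounds sum to at most 8. Also, $\mathsf H(g_s)=\mathsf H(2\operatorname{Re}g_s)$ has rank at most $2k$. Hence
$$|\operatorname{Re}g_s|\le1,\qquad g_s(0)=0,\qquad g_s(i)=ik/8,\qquad \|g_s\|_*=O(k).$$
For fixed $k$, as $s\to\infty$, we have $g_s\to0$ almost everywhere and in $L^2$.

Let $1/\delta$ be a large integer, and put $\mu=\delta^4$ and $k=32\delta^{-11}$. Define
$$v=1+\mu^2(3+\operatorname{Re}g_1),\qquad \chi=\psi\big[(1+\tfrac12\operatorname{Re}g_s)^{-1}\big],$$
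$$p_0=1/v,\qquad f_0=-\mu\chi\,\psi[p_0].$$
These functions have real coefficients and degree $O(k)$. For small $\delta$,
$$|f_0|^2\le\tfrac32\mu^2v<2\mu^2/v\le1-p_0\le4\mu^2. \tag{B.8}$$
We run the scalar recursion (4.5) from these data. All implied constants are absolute, and $s$ is chosen large after $\delta$ is fixed.

**Step 1: A coupling of size $\delta$.** By (4.5),
$$f_1=\mu\Pi(\bar\chi v),\qquad p_1=1+\mu^2|\chi|^2v^2-|f_1|^2 .$$
As $s\to\infty$, Lemma A.3(c) gives $\chi\to1$ in $L^2$. By part (d), $f_1$ converges in $\mathcal V_v$ to
$$F=\mu(1+3\mu^2)+\tfrac12\mu^3g_1 .$$
This limit satisfies $\|F\|_*=O(\delta)$ and $F(i)=2i\delta+O(\delta^4)$.

Next, $p_1$ converges boundedly almost everywhere to $p_1^\infty=1+\mu^2v^2-|F|^2=1+O_*(\delta^2)$. So $\psi_1$ converges in $L^2$ to $\psi[p_1^\infty]=1+O_*(\delta^2)$. By (4.5), $G_1$ is $\Pi(\bar\psi_1f_1)\in\mathcal V_v$ with its constant term removed. It therefore converges in $*$-norm, and for large $s$,
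$$f_1=F+O_*(\delta^3),\qquad G_1=F+O_*(\delta^3).$$

Put $b=G_1|f_1|^2$. Then $\|b\|_*=O(\delta^3)$ and $b(i)=8i\delta^3+O(\delta^5)$. As $s\to\infty$, we also have
$$\Pi(b\operatorname{Re}g_s)-\tfrac12bg_s=\tfrac12\Pi(\bar g_sb)-\tfrac12(I-\Pi)(g_sb)\longrightarrow0\quad\text{uniformly}. \tag{B.9}$$
Indeed, $\|g_s\|_*=O(k)$ allows us to replace $b$ by its rational limit. Lemma A.3(d) then applies to the first term and to the conjugate of the second. Fix $s$ so large that the preceding estimates hold and (B.9) has sup norm at most 1.

**Step 2: The next two moves.** Put $h=\frac12\mu^2\operatorname{Re}g_s$. Since $\mu^2k=O(\delta^{-3})$, Lemma A.3(a) gives
$$p_1=1+h+O_*(\delta^2),\qquad \|p_1-1\|_\infty=O(\delta^2),\qquad [p_1]=O(\delta^{-3}).$$
Consequently,
$$1/p_1=1-(p_1-1)+(p_1-1)^2/p_1=-h+O_*(\delta^{-1}). \tag{B.10}$$
Since $\psi_1=\Pi(\overline{\psi_1^{-1}}/p_1)$, part (b) gives $[\psi_1]=O(\delta^{-3})$.

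It follows that $f_2=\bar G_1-\bar f_1\psi_1$ satisfies $\|f_2\|_\infty=O(\delta)$ and $[f_2]=O(\delta^{-2})$. The causal function $\zeta=G_1f_2$ thus has
$$\zeta(0)=0,\qquad \|\zeta\|_\infty=O(\delta^2),\qquad [\zeta]=O(\delta^{-1}).$$
Expanding $|f_1|^2/p_1=|G_1-\bar f_2|^2$ gives
$$|f_2|^2=|f_1|^2/p_1-|G_1|^2+\zeta+\bar\zeta. \tag{B.11}$$
By (4.5) and Lemma A.3(a),
$$p_2=|1-\zeta|^2+|G_1|^2-|\zeta|^2=|1-\zeta|^2\big(1+O_*(\delta)\big)>0 .$$
We also have $(1-\zeta)^{-1}=1+\zeta+\zeta^2/(1-\zeta)=1+\zeta+O_*(\delta)$. Part (c) now yields
$$\psi_2=\frac{1+O_*(\delta)}{1-\zeta}=\zeta+O_*(1).$$

**Step 3: Breakdown.** In this step, errors are measured in sup norm. By Lemma A.3(b),
$$f_3=-\Pi(\bar f_2\psi_2)=-\Pi(G_1|f_2|^2)+O(\delta).$$
Substitute (B.11). The term $G_1\zeta$ is causal and is $O(\delta^3)$. The projections of $G_1|G_1|^2$ and $\bar\zeta G_1$ are $O(\delta^3)$ by part (b). Using (B.10) and then (B.9), we get
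$$f_3=-\Pi(b/p_1)+O(\delta)=\Pi(bh)+O(\delta)=\tfrac14\mu^2bg_s+O(\delta).$$
At $z=i$, this gives
$$f_3(i)=\tfrac14\delta^8\cdot8i\delta^3\cdot4i\delta^{-11}+O(\delta)=-8+O(\delta).$$
Hence $p_3(i)=-63+O(\delta)<0$.

**Step 4: Passing to a system.** By (B.8), Lemma B.3 applies. It produces systems with $O(\delta^{-11})$ states and $\theta\le2\delta^4$. As $\varrho\uparrow1$, their initial functions converge to the chosen $(f_0,p_0)$ in the Wiener norm $\sum_t|\hat b_t|$. The scalar recursion (4.5) is continuous in this norm wherever $p_n>0$, because products, $\Pi$, $\exp$ and the logarithm of a positive function are.

For $\varrho$ close to 1, we therefore have $p_0,p_1,p_2>0$, $a_0,a_1,a_2\le1/16$, and $p_3(i)<0$. Lemmas 4.3 and B.2(iii) give property 2, and Lemma B.4 gives property 3.

Given a large $d$, choose $\delta=\Theta(d^{-1/11})$ so that the system has at most $d$ states, and add decoupled stable states. Then $\theta=O(d^{-4/11})$, which is property 1. □

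### B.6 Proof of Proposition 3.3

Let $k$ be arbitrary, and put $\mu=16/k$. Apply Lemma B.3 with $f=\mu g_1$ and $1-p=|f|^2+\mu^2$. The resulting system has $O(k)$ states. Since $|f(i)|=2$, we have $\theta>1$ when $\varrho$ is close to 1.

Now use the control law $r_0=\mu g_1r_{-1}$. It depends only on past disturbances, which can be recovered from the states because $C\ne0$. It is thus a stabilizing dynamic state feedback. By (B.4), as $\varrho\uparrow1$ its squared gain tends to
$$\big\|4\mu^2(\operatorname{Re}g_1)^2+\mu^2\big\|_\infty\le5\mu^2 .$$
Every strict $\mathcal H_\infty$ bound achievable by dynamic state feedback is also achievable by static state feedback [15, Ch. 3]. Hence $\theta_*\le3\mu=48/k$ for $\varrho$ close to 1. Choosing $k=\Theta(d)$ and adding decoupled stable states completes the proof. □
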